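# Weight Drift Caused by Error Nonlinearities: Limits of Independence-Free Stability for Monotone Lipschitz and Sign Updates

Claude

*Autonomous unpublished manuscript*

We ask when an adaptive filter with an error nonlinearity has bounded mean-square weight error for every bounded input that is independent of the zero-mean i.i.d. noise. Suppose that the nonlinearity is monotone and Lipschitz, the update is nonexpansive, the noise satisfies a Poincaré inequality, and there are at least two weights. Then such stability holds in exactly three cases: the nonlinearity vanishes on the noise, it is linear after averaging over the noise, or it is odd and the noise is symmetric. In every other case some input makes the weight-error energy grow linearly, however small the step size. The sign algorithm, with at least three weights and nonzero initial error, can be made to drift at every step size even in Gaussian noise. For these drifting filters and bounded stationary inputs with nonsingular covariance, summable strong mixing coefficients guarantee stability, and no nonsummable rate does. For smooth updates that have zero mean at the true weights, we also compute the cubic coefficient of the worst-case drift rate in the step size.

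**Keywords and phrases:** adaptive filter, error nonlinearity, mean-square stability, parameter drift, sign algorithm, strong mixing.

## 1. INTRODUCTION

Many variants of the LMS algorithm pass the estimation error through a nonlinearity before updating the weights. Al-Naffouri and Sayed [1] gave step-size bounds for the mean-square stability of such filters. Their bounds require neither independent regressors nor symmetric noise. They do require the a priori error to be exactly Gaussian, a hypothesis motivated by the length of the filter.

This paper examines what remains of the conclusion when that hypothesis is removed. For some filters it survives with an explicit bound. For others it fails at every small step size and for arbitrarily long filters. Table 1 shows the outcome for nonlinearities considered in [1].

TABLE 1: Stability over all bounded inputs, under the assumptions of Theorems 1 and 2.

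| Nonlinearity | Noise | Outcome |
|---|---|---|
| LMS | symmetric or not | stable |
| Saturation | symmetric | stable |
| Saturation | asymmetric | can drift |
| Optimum of [1], fixed variance parameter | Laplacian, uniform | stable |
| Optimum of [1], fixed variance parameter | centered exponential | can drift |
| Sign | Gaussian, Laplacian, uniform | can drift |

The closest earlier work falls into two groups.

*I. Stability under restrictions on the input.* The sign algorithm was analyzed for independent data by Gersho [2] and for classes of correlated data by Eweda [3]. Guo, Ljung, and Wang [4] characterized exponential stability of LMS within a class of weakly dependent inputs. These results restrict the input first. They do not determine which nonlinearities need such a restriction.

*II. Drift under a biased disturbance.* Sethares, Lawrence, Johnson, and Bitmead [5] showed that decaying excitation and a suitably chosen disturbance can drive the LMS weights to infinity. Arithmetic bias has a similar effect in equalizers [6]. We borrow the decaying excitation from [5]. Here, however, the disturbance is i.i.d. and independent of the input, so any bias must be produced by the filter itself. Two relevant effects are known: the order-$\mu$ bias of constant-step stochastic gradient methods [7], and the period-two behavior of one-bit feedback loops [8]. We are not aware of earlier versions of the classification, the mixing threshold, or the drift results below.

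### 1.1. Approach and contributions

(1) Section 2 uses an energy inequality to show that, for monotone Lipschitz updates and Poincaré noise, the weight covariance is bounded for every deterministic bounded input. Only the mean can drift.

(2) Section 3 classifies the stable filters in that class. Outside three exceptional cases, a pattern of three input pulses always exposes a bias, and this bias can be accumulated indefinitely.

(3) Section 4 treats the sign algorithm, for noise densities that are bounded, and continuous and positive at zero. Symmetry does not protect it, because a weight can be confined to an asymmetric lattice.

(4) Section 5 shows that summability is the exact condition on the strong mixing rate for these drifting filters.

(5) Section 6 finds the worst-case drift rate for smooth centered updates at small step sizes. For even filter length, a tapped delay line attains it up to the stated error term.

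Regressors are bounded throughout, and superlinear updates such as LMF are not covered. The general counterexamples do not have shift structure. Those in Sections 4.3 and 6 do, but they are not stationary.

### 1.2. Notation

Data are real. Regressors $u_i$ are rows of length $M$, and weight vectors are columns. The symbol $Z$ denotes a standard Gaussian variable independent of everything else, and $W_1$ is the Wasserstein distance of order one. Positive constants $c,C$ may change from line to line.

We use one consequence of the uniqueness of Laplace transforms.

**(U)** If $\phi$ is continuous, has polynomial growth, and satisfies $E\phi(\sqrt\tau Z)=0$ for all $\tau$ in an interval, then $\phi$ is odd.

## 2. THE MODEL AND ITS ENERGY INEQUALITIES

The filter observes $d(i)=u_iw^o+v(i)$ and sets $w_{i+1}=w_i+\mu f(e(i))u_i^T$, where $e(i)=d(i)-u_iw_i$. The weight error $x_i=w^o-w_i$, with $x_0$ deterministic, obeys

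$$x_{i+1}=x_i-\mu f(e(i))u_i^T,\qquad e(i)=e_a(i)+v(i),\qquad e_a(i)=u_ix_i. \tag{1}$$

An input is *admissible* if $\|u_i\|\le1$ and the sequence $\{u_i\}$ is independent of the noise sequence. For such inputs,

$$\|x_{i+1}\|^2\le\|x_i\|^2-2\mu e_a(i)f(e(i))+\mu^2f(e(i))^2. \tag{2}$$

*Stability* means $\sup_iE\|x_i\|^2<\infty$. We always assume (AN), together with either (AL) or (AS).

**(AN)** The noise is i.i.d., with a density $p_v$, zero mean, and finite fourth moment.

**(AL)** The function $f$ is nondecreasing, is $L$-Lipschitz, and takes both signs. The step size satisfies $0<\mu<2/L$. The noise satisfies the Poincaré inequality $\operatorname{Var}\phi(v)\le\kappa E\phi'(v)^2$ for Lipschitz $\phi$.

**(AS)** The function $f$ is the sign function and $\mu>0$ is arbitrary. The density $p_v$ is bounded, and is continuous and positive at $0$.

Every log-concave density satisfies a Poincaré inequality [9]. The inequality implies $Ee^{t|v|}<\infty$ for some $t>0$. It also extends, with the same constant, to functions of several independent copies of $v$ [10].

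Define

$$g(y)=Ef(y+v),\qquad g_1=g'(0),\qquad \sigma_f^2=\operatorname{Var}f(v).$$

In both settings $g$ is nondecreasing and Lipschitz. Under (AL), $g'(y)=Ef'(y+v)$ is continuous and $\sigma_f^2\le\kappa Lg_1$. Under (AS), $g_1=2p_v(0)$. Hence $g_1>0$ whenever $\sigma_f>0$, and we then put

$$s=\frac{\mu\sigma_f^2}{2g_1}. \tag{3}$$

When $g(0)=0$, this is the small-step value of the steady-state error in [1] for regressors of unit power.

### 2.1. An incremental energy inequality

Assume (AL), and run (1) twice with the same input. Let $\delta x,\delta e,\delta v,\delta f$ denote the differences between the two runs. Monotonicity gives $\delta e\,\delta f\ge(\delta f)^2/L$. One step therefore increases $\|\delta x\|^2$ by at most

$$-2\mu(\delta e-\delta v)\delta f+\mu^2(\delta f)^2\le-\Big(\frac{2\mu}L-\mu^2\Big)(\delta f)^2+2\mu\,\delta v\,\delta f .$$

Maximizing over $\delta f$ and summing gives

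$$\|\delta x_n\|^2\le\|\delta x_0\|^2+\frac{\mu L}{2-\mu L}\sum_{i<n}\delta v(i)^2. \tag{4}$$

This is an incremental version of the robustness bounds for LMS [11]. In particular, changing $x_0$ moves the whole trajectory by at most $\|\delta x_0\|$.

### 2.2. The fluctuations are bounded

For a deterministic input, (4) says that $x_n$ is a Lipschitz function of the noise, uniformly in $n$. Such dependence is a standard route to concentration for stochastic approximation [12]. Put $\chi=\kappa\mu L/(2-\mu L)$. For a row $a$ with $\|a\|\le1$ and a continuously differentiable $\phi$ whose derivative has polynomial growth, the Poincaré inequality gives

$$\operatorname{Var}\phi(ax_n)\le\chi\,E\phi'(ax_n)^2. \tag{5}$$

Taking $\phi$ linear and then quadratic yields

$$\operatorname{Var}(ax_n)\le\chi,\qquad E(ax_n-Eax_n)^4\le5\chi^2. \tag{6}$$

## 3. STABILITY FOR ALL INPUTS

### 3.1. Three unbiased cases

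Under (AL), consider the following conditions.

- **(E1)** $f(v)=0$ almost surely.
- **(E2)** $g(y)=g_1y$ for all $y$.
- **(E3)** $f$ is odd and $v$ is symmetric.

Fix a deterministic admissible input and start from $x_0=0$. Under (E1) the state stays at zero. Under (E2) we have $Ex_{i+1}=(I-\mu g_1u_i^Tu_i)Ex_i$. Under (E3), negating the noise negates the trajectory. In each case $Ex_n=0$.

For general $x_0$, (4) then gives $\|Ex_n\|\le\|x_0\|$. By (6),

$$E\|x_n\|^2\le\|x_0\|^2+M\chi. \tag{7}$$

Conditioning on the input extends (7) to random admissible inputs. We next show that there are no other stable cases.

### 3.2. Quiet stretches

This subsection applies under (AL) or (AS), with $g(0)=0$ and $\sigma_f>0$. A regressor of amplitude $r$ along one coordinate $y$ acts by

$$y\mapsto y-\mu rf(ry+v).$$

Let $K_r$ be the corresponding Markov operator on functions.

A *quiet stretch* of duration $t$ consists of $n$ such steps with $r=\sqrt{t/n}$. We claim that, as $n\to\infty$, the $W_1$ distance between the law of its output and the law of

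$$\rho y_0+\sqrt{s(1-\rho^2)}\,Z,\qquad \rho=e^{-\mu g_1t}, \tag{8}$$

tends to zero, uniformly over initial laws with $Ey_0^2\le B$.

Since $yg(y)\ge0$, we have $Ey_{k+1}^2\le Ey_k^2+Cr^2(1+Ey_k^2)$. Second moments are thus bounded throughout the stretch, independently of $n$. Put

$$\psi(e)=g(e)-g_1e,\qquad \zeta_k=f(ry_k+v(k))-f(v(k))-g(ry_k).$$

The $\zeta_k$ are martingale differences with $E\zeta_k^2=O(r)$. For every $\delta>0$ we have $|\psi(e)|\le\delta|e|+C_\delta e^2$, so $E|\psi(ry_k)|=o(r)$ uniformly.

Define $\bar y_{k+1}=(1-\mu g_1r^2)\bar y_k-\mu rf(v(k))$ with $\bar y_0=y_0$. Then

$$y_n-\bar y_n=-\mu r\sum_{k<n}(1-\mu g_1r^2)^{n-1-k}\big(\psi(ry_k)+\zeta_k\big).$$

Hence $E|y_n-\bar y_n|\le\mu rn\,o(r)+\mu r\sqrt{n\,O(r)}\to0$. The central limit theorem for $\bar y_n$, together with convergence of the variance of its noise term, proves the claim.

Write $P_\rho$ for the Markov operator of (8) and $\gamma=N(0,s)$ for its invariant law.

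### 3.3. Three pulses expose a bias

Assume (AL) and $g(0)=0$, and suppose that (E1)–(E3) all fail. Then $\sigma_f>0$. We show that there are $r_1,r_2,r_3\in(0,\tfrac12]$ and $\rho_1,\rho_2\in(0,1)$ for which

$$b=\int K_{r_1}P_{\rho_1}K_{r_2}P_{\rho_2}[g(r_3\,\cdot)]\,d\gamma\ne0. \tag{9}$$

Suppose instead that $b$ always vanishes. Let $h_k$ be the orthonormal Hermite polynomials in $L^2(\gamma)$.

For $\phi$ of polynomial growth, $P_\rho\phi$ is smooth in $\rho\in(-1,1)$, and its derivatives have polynomial growth locally uniformly in $\rho$. Mehler's formula gives

$$\partial_\rho^kP_\rho\phi\big|_{\rho=0}=k!\,\langle h_k,\phi\rangle h_k.$$

The operator $K_r$ also preserves polynomial growth. We may therefore differentiate (9) at $\rho_1=\rho_2=0$, which gives

$$\langle1,K_{r_1}h_j\rangle\;\langle h_j,K_{r_2}h_k\rangle\;\langle h_k,g(r_3\,\cdot)\rangle=0 \tag{10}$$

for all $j,k\ge0$ and all $r_1,r_2,r_3\in(0,\tfrac12]$. The case $j=k=0$ and (U) show that $g$ is odd.

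*The third factor is not identically zero when $k$ is odd.* The function $\Theta(\tau)=Eg'(\sqrt\tau Z)$ is bounded and real analytic on $(0,\infty)$. For $k=2l+1$ and $\tau=sr^2$, Gaussian integration by parts and the heat equation give

$$\langle h_k,g(r\,\cdot)\rangle=\frac{2^l\tau^{k/2}}{\sqrt{k!}}\,\Theta^{(l)}(\tau).$$

If this vanished on an interval, $\Theta$ would be a bounded polynomial, hence constant. By (U), the even function $g'$ would then be constant. That is (E2).

*The first factor is not identically zero when $j$ is even.* It equals $1$ for $j=0$. For $j\ge2$ it equals

$$E\,h_j\big(Y-\mu rf(rY+v)\big),\qquad Y\sim\gamma,$$

an expression defined for all $r>0$. Expand $h_j$ and substitute $e=rY$. The result is a finite sum of powers of $r$ times integrals $\int\phi(e)\exp(-e^2/2sr^2)\,de$, with $\phi$ of polynomial growth. It is therefore real analytic on $(0,\infty)$.

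As $r\to\infty$, the argument of $h_j$ tends to infinity in modulus almost surely, because $f(\pm\infty)\ne0$. Since $h_j$ is bounded below, Fatou's lemma shows that the expectation tends to $+\infty$. By analyticity it cannot vanish on $(0,\tfrac12]$.

*The middle factor forces symmetry.* By (10), $\langle h_j,K_rh_k\rangle=0$ for all even $j$, odd $k$, and $r\in(0,\tfrac12]$. So $K_r$ maps odd polynomials to odd functions. With $e=ry$ and $\eta=\mu r^2$, this says that

$$E\big(e-\eta f(e+v)\big)^k$$

is odd in $e$, for every odd $k$ and all $\eta$ in an interval. Comparing coefficients of $\eta^l$ gives

$$Ef(-e+v)^l=(-1)^lEf(e+v)^l\qquad\text{for all }l\text{ and }e.$$

These variables have exponential tails, so $f(-e+v)$ and $-f(e+v)$ have the same law.

Let $q$ be the quantile function of $v$. Equating quantiles gives

$$f(-e+q(t))=-f(e+q(1-t))\qquad\text{for all }e,$$

whenever $q$ is continuous at $t$ and $1-t$. Thus $f$ is odd about the point $(q(t)+q(1-t))/2$. Two different centers would make $f$ periodic, hence constant. The center is therefore the same for almost every $t$, and integration over $t$ shows that it equals $Ev=0$. This is (E3), a contradiction. Hence (9) holds.

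### 3.4. From bias to drift

Let $\nu$ be the law obtained from $\gamma$ by the four transitions in (9), so that $b=\int g(r_3y)\,d\nu$. We use two coordinates $(y,z)$ of the weight error and start from $x_0=0$. Cycle $j=1,2,\dots$ of the input has two parts.

1. Acting on $y$ alone, apply a quiet stretch of duration $t_0$, a pulse $r_1$, a quiet stretch corresponding to $\rho_1$, a pulse $r_2$, and a quiet stretch corresponding to $\rho_2$.
2. Apply one *probe* regressor $(r_3,\theta_j)$, where $\theta_j=\epsilon/\sqrt j$.

Set

$$m=1+\int|y|\,d\nu,\quad F=E|f(v)|+L(m+1),\quad B=\chi+(m+\mu F)^2,\quad \delta=\min\Big\{1,\frac{|b|}{4L}\Big\}.$$

Choose $\epsilon\le\tfrac12$ with $2\mu F\epsilon^2\le\delta$.

Neither $K_r$ nor $P_\rho$ increases $W_1$ distances, by (4) and (8). Using Section 3.2, choose first $t_0$ and then the lengths of the stretches large enough that the following holds. Whenever a cycle starts with $Ey^2\le B$, the law of $y$ at its probe is within $\delta$ of $\nu$.

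We prove by induction that cycle $j$ starts with

$$Ey^2\le B,\qquad E|z|\le2\mu F\epsilon\sqrt{j-1}.$$

If so, then at its probe $E|y|\le m$ and $\theta_jE|z|\le\delta$. Consequently

$$E|f(e)|\le F,\qquad |Ef(e)-b|\le2L\delta\le|b|/2. \tag{11}$$

After the probe $|Ey|\le m+\mu F$, so (6) restores $Ey^2\le B$. The probe increases $E|z|$ by at most $\mu F\epsilon/\sqrt j$. This completes the induction.

By (11), every probe moves $Ez$ in the same direction. After $j$ cycles,

$$|Ez|\ge\tfrac12\mu|b|\epsilon\sqrt j.$$

If $g(0)\ne0$, the same argument applies with cycles consisting only of the probe, with $r_3=0$, $\nu$ the point mass at zero, and $b=g(0)$.

The cycles have fixed length, and (4) accounts for other initial states. We have therefore established the following property with $\mathcal X=\mathbb R^M$.

**(D)** There are a deterministic admissible input $U_0,U_1,\dots$ and $c>0$ such that, for every $H$, we have $\|Ex_n\|^2\ge cn$ whenever $x_0\in\mathcal X$, $\|x_0\|\le H$, and $n\ge n_0(H)$.

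Finally, (6) and the Borel–Cantelli lemma give $\|x_n-Ex_n\|=o(\sqrt n)$ almost surely. We have proved the following.

**Theorem 1 (classification).** *Assume (AN), (AL), and $M\ge2$. If one of (E1)–(E3) holds, then every admissible input satisfies*

$$E\|x_n\|^2\le\|x_0\|^2+\frac{M\kappa\mu L}{2-\mu L}\qquad\text{for all }n.$$

*Otherwise there are a deterministic admissible input and $c>0$ such that, for every $x_0$, we have $\|Ex_n\|^2\ge cn$ for all large $n$, and $\liminf\|x_n\|^2/n\ge c$ almost surely.*

The alternative depends on neither $\mu$ nor $M$.

### 3.5. Examples

*Saturation.* The error-function saturation of [1] is odd, bounded, and strictly increasing. This excludes (E1) and (E2). Under (AL) it is stable for all inputs exactly when the noise is symmetric.

*The optimum nonlinearity.* Let $p_v$ be log-concave and fix $\sigma>0$. Let $f=-p_e'/p_e$, where $p_e$ is the density of $v+\sigma Z$. This is the design of [1] with its variance parameter held constant. Log-concavity of $p_e$ and the identity $f'=\sigma^{-2}-\sigma^{-4}\operatorname{Var}(v\mid e)$ give $0\le f'\le\sigma^{-2}$. Thus (AL) holds for $\mu<2\sigma^2$, and symmetric noise gives stability.

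Suppose instead that the noise is asymmetric and its characteristic function has no real zeros, as for centered exponential noise. Analyticity of $f$ excludes (E1). By Wiener's Tauberian theorem, the only bounded function annihilated by convolution with such a density is zero. So (E2) would make $f'$ constant and $v$ Gaussian. The filter therefore drifts for some input at every $\mu<2\sigma^2$. The same holds after subtracting $Ef(v)$ from $f$.

*A nonlinear instance of (E2).* Take $f(e)=e+\pi^{-1}\cos\pi e$ with noise uniform on $[-1,1]$.

## 4. THE SIGN ALGORITHM

Assume (AS), $M\ge3$, and $x_0\ne0$. Choose orthonormal coordinates $(y_1,y_2,z,\dots)$ in which the initial value of $y_1$ is nonzero. Choose $r\in(0,\tfrac12]$ so that this value is not in $\mu r\mathbb Z$. We first treat $g(0)=0$.

### 4.1. A persistent asymmetry

For one scalar step $y\mapsto y'$ of amplitude $a\in(0,1]$,

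$$E[\cosh\lambda y'\mid y]=\cosh\lambda y\,\cosh\lambda\mu a-\sinh\lambda y\,\sinh\lambda\mu a\;g(ay).$$

The function $g$ has the sign of its argument, and $|g(e)|\ge c_0\min(|e|,1)$. Let $\lambda\le\min(1,1/\mu)$. For $|y|\ge1/\lambda$, the right side is at most

$$\big(1+\lambda^2\mu^2a^2-\tfrac34c_0\lambda\mu a^2\big)\cosh\lambda y.$$

For $|y|<1/\lambda$ it is at most $\cosh\lambda y+Ca^2$. Fixing $\lambda$ small, we obtain

$$E[\cosh\lambda y'\mid y]\le(1-c_1a^2)\cosh\lambda y+C_1a^2. \tag{12}$$

Put $\xi=ry_1$ and $\eta=\mu r^2$. The regressor $(r,0,0)$ induces the chain

$$\xi\mapsto\xi-\eta\operatorname{sign}(\xi+v). \tag{13}$$

Its two-step chain lives on $\Lambda=\xi_0+2\eta\mathbb Z$. By the choice of $r$, the sets $\Lambda$ and $-\Lambda$ are disjoint.

Each step is directed toward the origin with probability at least $\tfrac12$. So the point of $\Lambda\cap(-\eta,\eta)$ is accessible from all of $\Lambda$ and is aperiodic for the two-step chain. By (12) and Foster's criterion, that chain converges in total variation, from every starting point, to a law $\pi$ on $\Lambda$ with an exponential moment.

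We claim that there are $\iota\in\{0,1\}$ and $r'\in(0,\tfrac12]$ such that, for $\xi\sim\pi$,

$$b=Eg(\iota\xi+r'\sqrt sZ)\ne0. \tag{14}$$

Otherwise (U) would show that $v$ and $\xi+v$ are both symmetric. The characteristic function of $\pi$ would then be real near zero, so all odd moments of $\pi$ would vanish. Having an exponential moment, $\pi$ would be symmetric. This is impossible on $\Lambda$.

### 4.2. Accumulating the asymmetry

Cycle $j$ now consists of four parts:

1. $2n_1$ regressors $(r,0,0)$;
2. a quiet stretch of duration $t_0$ on $y_2$;
3. the probe $(\iota r,r',\epsilon/\sqrt j)$, with $\epsilon\le\tfrac12$;
4. the regressor $(\iota r,0,0)$.

Each cycle preserves the set $\mathcal X=\{x:ry_1\in\Lambda\}$.

Let $B=4e^{\lambda\mu}C_1/c_1$. The last two steps move each of $y_1,y_2$ by at most $\mu$. For large $n_1$ and $t_0$, (12) therefore shows that a cycle replaces $E\cosh\lambda y_k$ by at most $\tfrac12E\cosh\lambda y_k+B/4$, for $k=1,2$. Both expectations are then at most $B$ at all cycle starts beyond an index depending only on a bound for $\|x_0\|$.

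Choose $H_0$ so that $2B/\cosh\lambda H_0\le|b|/16$. These cycles start with $|y_1|,|y_2|\le H_0$, except with probability $|b|/16$.

Given such a starting state, $y_1$ and $y_2$ are independent at the probe. Choose $n_1$, $t_0$, and then the length of the stretch large. Uniformly over these starting states, the law of $\xi$ is then close to $\pi$ in total variation, and the law of $y_2$ is close to $\gamma$ in $W_1$. Since $g$ is Lipschitz and $|g|\le1$, we can ensure that, unconditionally,

$$|Eg(\iota\xi+r'y_2)-b|\le|b|/4.$$

At probe $j$ we always have

$$\epsilon|z|/\sqrt j\le\epsilon\|x_0\|/\sqrt j+2\mu\epsilon^2.$$

Fix $\epsilon$ small, independently of the starting state. Then $|E\operatorname{sign}e-b|\le|b|/2$ at all late probes, so $|Ez|\ge c\sqrt j$ for large $j$. This proves (D) on $\mathcal X$.

If $g(0)\ne0$, use only the probes $(0,0,\epsilon/\sqrt j)$. The last paragraph applies with $b=g(0)$ and $\mathcal X=\mathbb R^M$.

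**Theorem 2 (sign algorithm).** *Assume (AN), (AS), and $M\ge3$. For every $\mu>0$ and every $x_0\ne0$, there are a deterministic admissible input and $c>0$ such that $\|Ex_n\|^2\ge cn$ for all large $n$.*

### 4.3. Example: a delay line in Gaussian noise

Let $M$ be even, let the noise be Gaussian, and fix any $\mu>0$. Take $u_i=(u(i),\dots,u(i-M+1))$ with

$$u(i)=M^{-1/2}\big(r+(-1)^i\theta_i\big),\qquad\theta_i=\epsilon(i+M)^{-1/2}.$$

This is a constant signal with a fading ripple. *For almost every pair $(r,x_0)\in(0,\tfrac12)\times\mathbb R^M$ and all sufficiently small $\epsilon>0$, the sign algorithm satisfies $\|Ex_n\|^2\ge cn$ for large $n$.*

To see this, define the orthonormal rows

$$q_+=M^{-1/2}(1,1,\dots,1),\qquad q_-=M^{-1/2}(1,-1,\dots,-1).$$

Then $u_i=rq_++(-1)^i\theta_iq_-+\omega_i$, with $\|\omega_i\|\le C\epsilon(i+1)^{-3/2}$. Put

$$a=rq_+x_0,\qquad \eta=\mu r^2,\qquad \xi_i'=a-\eta\sum_{j<i}\operatorname{sign}e(j).$$

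Summing (1) shows that $|e_a(i)-\xi_i'|\le C\epsilon$ for all $i$.

Run (13) from $\xi_0=a$ with the same noise. Each disagreement between the two signs changes $|\xi_i'-\xi_i|$ by $\pm2\eta$, and an increase requires $|\xi_i+v(i)|\le C\epsilon$. Decreases cannot outnumber increases. The expected number of disagreements before time $n$ is therefore at most $C\epsilon n$.

The mean of the limiting chain returns to itself after two steps, so $(-1)^iEg(\xi_i)\to b=\int g\,d\pi$. Hence

$$\sum_{i<n}(-1)^iE\operatorname{sign}e(i)=\big(b+O(\epsilon)+o(1)\big)n.$$

If $b\ne0$ and $\epsilon$ is small, summation by parts gives $|Eq_-x_n|\ge c\sqrt n$.

It remains to check that $b\neq0$ almost everywhere. Let $\varrho(t)=\Phi(-t)/\Phi(t)$, where $\Phi$ is the noise distribution function. By detailed balance, the stationary flow between $a+k\eta$ and $a+(k+1)\eta$ is proportional to $c_k$, where $c_0=1$ and $c_k/c_{k-1}=\varrho(a+k\eta)$. Thus $b$ is a nonzero multiple of $\sum_{k\in\mathbb Z}(-1)^kc_k$.

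This series is real analytic in $(a,\eta)\in\mathbb R\times(0,\infty)$, because $\varrho(-t)=1/\varrho(t)$ and $\varrho(t)\to0$ as $t\to\infty$ in the sector $|\arg t|\le\pi/8$. It tends to $1$ when $a=-\eta/2$ and $\eta\to\infty$. Its zero set therefore has measure zero.

## 5. THE MIXING RATE THAT RESTORES STABILITY

For a strictly stationary input, let $R=Eu_i^Tu_i$. Let $\alpha(n)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(u_i:i\le0)$ and $B\in\sigma(u_i:i\ge n)$.

### 5.1. Summable coefficients suffice

Under (AL) or (AS) there are $c_0,e_0>0$ and $\ell<2/\mu$ such that

$$c_0\le f(e)\operatorname{sign}e\le\ell|e|\qquad\text{for }|e|\ge e_0.$$

For such $e$ we have $f^2\le\ell ef$. The increment in (2) is then at most

$$-\mu(2-\mu\ell)ef+2\mu|v|\sqrt{\ell ef}\le-c\,ef+Cv^2.$$

Since $f$ is bounded on $[-e_0,e_0]$, every sample path satisfies

$$\|x_{i+1}\|^2\le\|x_i\|^2-c\big(|e_a(i)|+|f(e(i))|\big)+C\big(1+v(i)^2\big). \tag{15}$$

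In particular, the linear growth in Theorems 1 and 2 is the fastest possible.

Suppose that $R>0$ and $\sum\alpha(n)<\infty$. Divide time into blocks of length $N$. Let $J_k$ indicate that the sum of $u_i^Tu_i$ over block $k$ is at least $I$. The input is ergodic, so we can choose $N$ with $EJ_k\ge\tfrac12$.

When $J_k=1$, with sums taken over that block,

$$\|x_{kN}\|\le\sum|u_ix_{kN}|\le\sum|e_a(i)|+\mu N\sum|f(e(i))|.$$

Put $V_k=\|x_{kN}\|^2$ and $Y_k=C\sum(1+v(i)^2)$. Then (15) gives

$$V_{k+1}\le V_k+Y_k-c'J_k\sqrt{V_k}.$$

Set $D=2(EY_0+1)$ and $X_k=Y_k-DJ_k$, so that $EX_k\le-1$. Let $H=\max\{V_0,(D/c')^2+D\}$. Considering separately whether $\sqrt{V_k}\ge D/c'$, we find $V_{k+1}\le\max(V_k,H)+X_k$. Hence $V_k\le H+Q_k$, where

$$Q_0=0,\qquad Q_{k+1}=(Q_k+X_k)_+.$$

We adapt the queueing arguments of Loynes [13] and Kingman [14]. Since $Q_k=\max_{j\le k}\sum_{l=j}^{k-1}X_l$, stationarity makes $EQ_k^2$ nondecreasing. Therefore $0\le2EQ_kX_k+EX_0^2$. As $Y_k$ is independent of $Q_k$,

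$$EQ_k\le\tfrac12EX_0^2+D\,|\operatorname{Cov}(Q_k,J_k)|.$$

Write $Q_k=\sum_{j<k}(Q_{j+1}-Q_j)$. Averaged over the noise, the $j$th increment depends only on input blocks $0,\dots,j$ and is bounded by $EY_0+D$. Ibragimov's inequality [15] bounds by $4\alpha(n)$ the covariance of two variables of modulus at most one that are separated by $n$ time steps. Thus

$$|\operatorname{Cov}(Q_k,J_k)|\le4(EY_0+D)\sum_{n\ge1}\alpha(n).$$

This bounds $EV_k$ uniformly, and (15) covers the times inside a block.

### 5.2. No nonsummable rate suffices

Suppose that (D) holds, as constructed in Section 3 or 4. Let $a_n\downarrow0$ with $\sum a_n=\infty$, and scale the sequence down so that $a_1<1$. Define an integer variable $T\ge0$ by

$$P(T=n)=\frac{a_n-a_{n+1}}n,\qquad n\ge1.$$

Then $ET=a_1$, $E(T-n)_+\le a_n$, and $ET^2=\infty$.

For each $j\in\mathbb Z$ draw independently a copy $T_j$ of $T$, a fair sign $\varsigma_j$, and a row $\omega_j$ uniform on the $2M$ signed coordinate rows of length $r$. Under (AS), use the coordinates and $r$ of Section 4. Under (AL), take $r=\tfrac12$.

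Say that episode $j$ *covers* time $i$ if $j\le i<j+T_j$. If time $i$ is covered, set $u_i=\varsigma_jU_{i-j}$, where $j$ is the earliest covering episode. Otherwise set $u_i=\omega_i$.

This input is stationary and admissible, and has zero mean. A given time is uncovered with probability $p_0=\prod_{l\ge0}P(T\le l)>0$, so $R>0$.

Deleting the episodes with $j\le0$ makes the input from time $n\ge1$ onward independent of the past. The deletion changes that part of the input with probability at most $\sum_{l\ge n}P(T>l)$. Hence

$$\alpha(n)\le E(T-n)_+\le a_n.$$

For $j\ge1$, with probability at least $p_0/M$, time $j-1$ is uncovered and $x_j\in\mathcal X$. Only the lattice case needs explanation. There every regressor has first entry in $\{0,\pm r\}$, so $ry_1$ stays in $\Lambda\cup(\Lambda+\eta)$. The independent row $\omega_{j-1}$ supplies the required parity with probability at least $1/M$.

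Assume that the filter is stable. For large $H$, the event

$$\mathcal E_j=\{\text{time }j-1\text{ is uncovered},\ x_j\in\mathcal X,\ \|x_j\|\le H\}$$

has probability at least $p_0/(2M)$ for every $j\ge1$. It is independent of $T_j$, $\varsigma_j$, and the noise from time $j$ onward.

For fixed $i$, the events $\mathcal E_j\cap\{\varsigma_j=1,\ T_j\ge i-j\}$, $1\le j<i$, are disjoint. On each of them the regressors at times $j,\dots,i-1$ are $U_0,\dots,U_{i-j-1}$. Property (D) gives

$$E\|x_i\|^2\ge\frac{cp_0}{4M}\sum_{n=n_0(H)}^{i-1}nP(T\ge n)\longrightarrow\infty,$$

a contradiction. The two subsections give the following result.

**Theorem 3 (mixing threshold).** *Assume (AN) and either (AL) or (AS).*

*(a) The filter is stable for every stationary admissible input with $R>0$ and $\sum\alpha(n)<\infty$.*

*(b) Suppose that the filter is in the drifting case of Theorem 1 or in the setting of Theorem 2. For every nonsummable sequence $a_n\downarrow0$, there is a stationary, zero-mean, admissible input with $R>0$ and $\alpha(n)\le a_n$ for which $\sup_iE\|x_i\|^2=\infty$. For the sign algorithm this input may depend on $x_0$.*

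*Remark.* The stability theorem of [1] is conditional on a Gaussian a priori error, so it is not contradicted as a conditional statement. Part (b) shows that its conclusion can fail for bounded stationary inputs at arbitrarily large $M$. Filter length therefore cannot replace that hypothesis.

## 6. THE WORST-CASE DRIFT RATE

Assume (AL), $g(0)=0$, and $\sigma_f>0$, and let $g$ have a bounded third derivative. Put

$$g_2=g''(0),\qquad\beta=\tfrac12g_2s,\qquad \Gamma(\mu)=\sup_{\text{admissible inputs}}\ \limsup_{n\to\infty}\frac{E\|x_n\|^2}n.$$

In this section $\mu$ is small, and constants depend only on $f$ and the noise. By (4) we may take $x_0=0$. We work with deterministic inputs. The upper bound will hold for every $n$, so it extends to random inputs by conditioning.

### 6.1. The variance of the a priori error

Let $\xi_i=e_a(i)-Ee_a(i)$. Define a linearized filter by

$$\bar x_{i+1}=\bar x_i-\mu u_i^T\big(g_1u_i\bar x_i+f(v(i))\big),\qquad\bar x_0=0,$$

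and put $s_i=E(u_i\bar x_i)^2$. By induction, the covariance of $\bar x_i$ is at most $\mu\sigma_f^2I/[g_1(2-\mu g_1)]$. Hence $s_i\le s+O(\mu^2)$.

Write $D_i=E[e_a(i)g(e_a(i))]$. Monotonicity gives $E(f(e(i))-f(v(i)))^2\le LD_i$, so $Ef(e(i))^2\le2\sigma_f^2+2LD_i$. Summing (2) yields

$$\sum_{i<n}D_i\le C\mu n.$$

The difference $\delta_i=x_i-Ex_i-\bar x_i$ satisfies

$$\delta_{i+1}=\delta_i-\mu u_i^T\big(g_1u_i\delta_i+\psi_i+\zeta_i\big),$$

where

$$\psi_i=\psi(e_a(i))-E\psi(e_a(i)),\qquad \zeta_i=f(e(i))-f(v(i))-g(e_a(i)).$$

The $\zeta_i$ are martingale differences with $E\zeta_i^2\le LD_i$. Also $\psi'(e)^2\le C\min(1,e^2)\le Ceg(e)$, so (5) gives $E\psi_i^2\le C\mu D_i$. Expanding the square, we get

$$E\|\delta_{i+1}\|^2\le E\|\delta_i\|^2-\tfrac12\mu g_1E(u_i\delta_i)^2+C\mu^2D_i.$$

Thus $\sum_{i<n}E(u_i\delta_i)^2\le C\mu^2n$. Both $E\xi_i^2$ and $s_i$ are $O(\mu)$, and $\xi_i=u_i\bar x_i+u_i\delta_i$. The Cauchy–Schwarz inequality now gives

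$$\sum_{i<n}(E\xi_i^2-s_i)^2\le C\mu^3n. \tag{16}$$

### 6.2. An upper bound for every input

The mean $m_i=Ex_i$ obeys

$$m_{i+1}=m_i-\mu u_i^TG_i(u_im_i),\qquad G_i(a)=Eg(a+\xi_i).$$

Each $G_i$ is nondecreasing and $L$-Lipschitz, and has slope at least $g_1/2$ on a fixed neighborhood of zero. For $a=O(\mu)$, Taylor's theorem and (6) give

$$G_i(a)=g_1a+\beta_i+O(\mu^{3/2}),\qquad\beta_i=\tfrac12g_2E\xi_i^2=O(\mu). \tag{17}$$

With $a=u_im_i$,

$$\|m_{i+1}\|^2-\|m_i\|^2\le-\mu G_i(a)\big(2a-\mu G_i(a)\big).$$

If $|a|$ exceeds a sufficiently large multiple of $\mu$, then $G_i(a)$ and $2a-\mu G_i(a)$ both have the sign of $a$. The increment is then nonpositive. Otherwise (17) bounds it by

$$-2\mu a(g_1a+\beta_i)+O(\mu^{7/2})\le\frac{\mu\beta_i^2}{2g_1}+O(\mu^{7/2}).$$

Summing and using (16) and (6), we obtain

$$E\|x_n\|^2\le n\Big(\frac{\mu\beta^2}{2g_1}+C\mu^{7/2}\Big)+M\chi. \tag{18}$$

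### 6.3. A delay line that attains it

Let $M$ be even. Feed a tapped delay line with

$$u(i)=M^{-1/2}\big((-1)^ir+\theta_i\big),\qquad r=1-\mu,\qquad\theta_i=\big(2\mu g_1(i+i_0)\big)^{-1/2}. \tag{19}$$

Then $u_i=(-1)^irq_-+\theta_iq_++\omega_i$, where $i\|\omega_i\|\to0$. Take $i_0$ large enough that $\theta_i\le\mu$ for $i>-M$ and $\sum\|\omega_i\|\le1$. The input is then admissible.

Define the comparison sequence $m_i^\circ=-\tfrac12\mu\beta\sum_{j<i}u_j^T$. Since $\theta_i\sum_{j<i}\theta_j\to1/(\mu g_1)$,

$$\frac{\|m_n^\circ\|^2}n\to\frac{\mu\beta^2}{2g_1},\qquad u_im_i^\circ=-\frac\beta{2g_1}+O(\mu^2)\quad\text{for large }i. \tag{20}$$

The scalar $y_i=q_-\bar x_i$ satisfies

$$y_{i+1}=(1-\mu g_1r^2)y_i-\mu(-1)^irf(v(i))+o(1)$$

in mean square. Therefore

$$s_i\to\frac{r^2\mu\sigma_f^2}{g_1(2-\mu g_1r^2)}=s+O(\mu^2).$$

Let $\epsilon_i=\beta/2-G_i(u_im_i^\circ)$. By (17) and (20), $\epsilon_i=\beta-\beta_i+O(\mu^{3/2})$ for large $i$. Thus $|\epsilon_i|\le C\mu$ eventually, and (16) gives

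$$\limsup_n\frac1n\sum_{i<n}\epsilon_i^2\le C\mu^3.$$

Put $t=u_i(m_i-m_i^\circ)$ and $h=G_i(u_im_i)-G_i(u_im_i^\circ)-\epsilon_i$. One step increases $\|m_i-m_i^\circ\|^2$ by at most $-\mu h(2t-\mu h)$. For large $i$, the slope bounds on $G_i$ make this nonpositive when $|t|\ge\max(1,2/g_1)|\epsilon_i|$. Otherwise it is at most $C\mu\epsilon_i^2$. Hence

$$\limsup_n\frac{\|m_n-m_n^\circ\|^2}n\le C\mu^4.$$

Together with (20), this matches (18). For odd $M\ge3$, append a zero to the regressors of length $M-1$. Substituting (3) gives the final result.

**Theorem 4 (drift rate).** *Assume (AN), (AL), and $M\ge2$. Suppose that $Ef(v)=0$, $\sigma_f>0$, and $g$ has a bounded third derivative. As $\mu\to0$,*

$$\Gamma(\mu)=\frac{g''(0)^2\,\sigma_f^4}{32\,g'(0)^3}\,\mu^3+O(\mu^{7/2}),$$

*uniformly in $M$. For even $M$, the delay-line input (19) attains this rate up to the error term.*

## 7. CONCLUSION

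For monotone Lipschitz nonlinearities, Poincaré noise, and bounded inputs, the Gaussian hypothesis in the stability analysis of [1] can be dropped without any replacement exactly in cases (E1)–(E3). The other filters in this class with at least two weights can turn zero-mean independent noise into unbounded drift. So can the sign algorithm in the setting of Theorem 2. Reducing the step size does not remove the drift. For stationary bounded inputs with nonsingular covariance, summable strong mixing does remove it, and no slower rate is sufficient.

We have not classified nonmonotone nonlinearities or noise without a Poincaré inequality. Nor have we determined whether more filters become stable when only delay-line inputs are allowed.
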